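# Certified Semi-Supervised Classification from Positive, Negative, and Untrusted Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

PNU classification (Sakai et al., 2017) needs no cluster or manifold assumption, but it does assume that the unlabeled data follow the test marginal. We determine how much of its gain survives when the guarantee must hold without this assumption. The learner must report a bound on its excess risk that is valid for every unlabeled distribution and small for the correct one. Consider linear models of norm at most $B$, with abundant positive and unlabeled data. For the ramp loss, a bound of $\varepsilon$ requires order $B^2/\varepsilon^2$ negative labels, as many as without unlabeled data. The optimal number is $B^{4/3}/\varepsilon^2$ for the double hinge loss, up to a logarithm, and $B^2/\varepsilon^{3/2}$ for the squared loss. The last figure drops to $B/\varepsilon^{3/2}$ if the output may be nonlinear. The first lower bound also shows that PAC verification of halfspaces takes as many samples, in order, as learning them.

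## 1 Introduction

Unlabeled data are cheap largely because nobody inspects them. They may therefore come from a different population than the one on which the classifier will be used.

Sakai et al. (2017) built a semi-supervised method from the unbiased positive-unlabeled (PU) risk estimators of du Plessis et al. (2014, 2015). Its confidence terms shrink with the number of unlabeled samples, and the smaller labeled sample can be removed from them entirely. Hirose et al. (2026) recently optimized the variance over a larger family of estimators, and Mansouri and Ben-David (2025) proved sample complexity bounds for PU learning. The gains in this line of work rely on the unlabeled sample being drawn from the test marginal.

Harmful unlabeled data have been addressed by safe semi-supervised methods (Li and Zhou, 2015) and, empirically, in PU learning (Bagirov et al., 2022). In transfer learning, a classifier can adapt to a source of unknown quality (Hanneke and Kpotufe, 2019). Such adaptation does not tell the user that a gain has occurred.

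In this paper, we ask how much of the gain can be *certified*. The question is natural for PNU classification, because any two of its three distributions determine the third, so the smallest sample can be spent on checking the others. We find the optimal rates in all three sample sizes for both losses analyzed by Sakai et al., and up to a logarithm for the double hinge loss.

The closest earlier work is on PAC verification, in which a verifier with few samples checks an untrusted learner. Goldwasser et al. (2021) constructed special classes of VC dimension $d$ that require $\widetilde\Omega(d)$ verifier samples at constant accuracy. Mutreja and Shafer (2023) proved that every class requires $\Omega(\sqrt d/\varepsilon^2)$. We obtain the optimal $\Omega(d/\varepsilon^2)$ for halfspaces. Our upper bounds use the fact that a norm is easier to estimate than a vector, as do honest confidence sets (Robins and van der Vaart, 2006) and estimators of learnability (Kong and Valiant, 2018). Here we assume nothing about the inputs beyond boundedness.

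## 2 Background

In this section, we fix the notation and recall the guarantee available with trusted unlabeled data.

### 2.1 Notation

Inputs $x$ lie in the unit ball of a Euclidean space of any finite dimension. The class-conditional laws are $p_{\rm P}$ and $p_{\rm N}$, the known class-priors are $\theta_{\rm P},\theta_{\rm N}\in(0,1)$, and the test marginal is $p=\theta_{\rm P}p_{\rm P}+\theta_{\rm N}p_{\rm N}$. We observe independent i.i.d. samples of sizes $n_{\rm P},n_{\rm N},n_{\rm U}$ from $p_{\rm P}$, $p_{\rm N}$, and an arbitrary law $q$. Let

$$n=\min(n_{\rm P},n_{\rm N})\ge1,\qquad m=\operatorname{median}(n_{\rm P},n_{\rm N},n_{\rm U}).$$

By symmetry, we assume $n=n_{\rm N}$.

Write $g_w(x)=\langle w,x\rangle$ and $\mathcal G=\{g_w:\|w\|\le B\}$. This is the class of Sakai et al., with $B=C_wC_\phi$. For a loss $\ell$, the risk and excess risk are

$$R(g)=\theta_{\rm P}\mathrm E_{\rm P}[\ell(g)]+\theta_{\rm N}\mathrm E_{\rm N}[\ell(-g)],\qquad \Delta(g)=R(g)-\inf_{\mathcal G}R .$$

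Throughout, $B\ge B_0$. The constant $B_0$ and the constants in $\lesssim,\gtrsim,\asymp$ depend only on the loss and the priors.

### 2.2 PNU Classification

For every bounded $f$,

$$\theta_{\rm N}\mathrm E_{\rm N}[f]=\mathrm E_q[f]-\theta_{\rm P}\mathrm E_{\rm P}[f]\qquad\text{if }q=p. \tag{1}$$

PNU classification combines the supervised risk estimator with the one given by (1) or by its mirror image.

**Non-Convex Approach:** Here $\ell(s)+\ell(-s)=1$. Examples are the zero-one loss and the ramp loss $\frac12\max(0,\min(2,1-s))$.

**Convex Approach:** Here $\ell(s)-\ell(-s)$ is linear. Examples are the logistic loss, the double hinge loss $\max(-s,\frac{1-s}2,0)$, and the squared loss, which we scale as $(1-s)^2$.

With the best combination, the confidence terms of Sakai et al. have order $B/\sqrt m$, compared with $B/\sqrt n$ for supervised learning. For the ramp loss, the same deviation bounds control $\Delta$ at these rates (Niu et al., 2016).

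## 3 Certified PNU Classification

In this section, we define the problem and outline our methods.

### 3.1 Certificates

A *certified learner* returns a function $\hat g$ and a number $\hat\Delta$.

- It is **valid** if $\Pr[\Delta(\hat g)\le\hat\Delta]\ge0.9$ for all $p_{\rm P},p_{\rm N},q$.
- It has **width** at most $\varepsilon$ if $\Pr[\hat\Delta\le\varepsilon]\ge0.9$ whenever $q=p$.

Let $\varepsilon_{\rm any}$ be the infimum of the widths of valid learners, in the worst case over the dimension. Define $\varepsilon_{\rm lin}\ge\varepsilon_{\rm any}$ in the same way for learners with $\hat g\in\mathcal G$.

### 3.2 Methods

Our methods for convex losses first run stochastic gradient descent using (1). The average stochastic gradient is then treated as a claim about the true gradient, and held-out labeled data bound the error of this claim.

For the squared loss, we also use the nonlinear predictor

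$$\hat g(x)=\Big[\frac{1+\langle w,x\rangle}{1+h(x)}\Big]_0^2-1, \tag{2}$$

where $[\cdot]_0^2$ clips to $[0,2]$ and $h$ is a nonnegative quadratic form learned jointly with $w$. It moves predictions toward $-1$ where positives are scarce. The resulting decrease in risk pays for the noise in the check. Shrinkage by leverage is familiar from Forster and Warmuth (2002); here the quadratic form is optimized for certification.

## 4 Theoretical Analyses

In this section, we give the optimal widths and then compare them. The proofs, including full descriptions of the methods, are in Appendix A.

### 4.1 Non-Convex Methods

**Theorem 1.** *Let $\ell:\mathbb R\to[0,1]$ be non-increasing and non-constant, with $\ell(s)+\ell(-s)=1$. Assume that $\ell(1)=0$ or that the priors are equal. Then*

$$\varepsilon_{\rm any}\gtrsim\min\{1,B/\sqrt n\},$$

*even if the learner is given $p_{\rm P}$ and $q$ exactly. For the ramp loss, both $\varepsilon_{\rm any}$ and $\varepsilon_{\rm lin}$ have this order.*

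Theorem 1 says that no amount of unlabeled data improves the order of the certificate, even when these data are in fact correct.

The construction also applies to PAC verification. There, a verifier with i.i.d. labeled examples interacts with a prover and either rejects or outputs a classifier. With the honest prover, it must output a classifier of excess error at most $\varepsilon$ with probability at least $0.9$. With any prover, it may output a worse one with probability at most $0.1$.

**Corollary 2.** *For all sufficiently large $d$ and sufficiently small $\varepsilon$, PAC verification of homogeneous halfspaces in $\mathbb R^d$ requires $\Omega(d/\varepsilon^2)$ verifier samples, even if the output need not be a halfspace.*

This matches the standard cost of agnostic learning without a prover.

### 4.2 Convex Methods

**Theorem 3.** *For every convex, nonnegative, $1$-Lipschitz loss with $\ell(0)\le1$,*

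$$\varepsilon_{\rm lin}\lesssim\frac B{\sqrt m}+B^{2/3}\sqrt{\frac{\log 2n}{n}} .$$

*For the double hinge loss,*

$$\varepsilon_{\rm lin}\gtrsim\min\Big\{1,\ \frac B{\sqrt m}+\frac{B^{2/3}}{\sqrt n}\Big\}.$$

Theorem 3 shows that convexity alone saves a power of $B$. The curvature of the squared loss improves the exponent of $n$.

**Theorem 4.** *For the squared loss,*

$$\varepsilon_{\rm lin}\asymp\min\Big\{1,\ \frac B{\sqrt m}+\Big(\frac{B^2}n\Big)^{2/3}\Big\},\qquad
\varepsilon_{\rm any}\asymp\min\Big\{1,\ \frac B{\sqrt m}+\Big(\frac{B}n\Big)^{2/3}\Big\}.$$

In both theorems, the lower bounds in $n$ hold even if $p_{\rm P}$ and $q$ are given. The upper bounds use only gradient steps, matrix computations, and convex projections.

### 4.3 Non-Convex vs. Convex Methods

Suppose that $n_{\rm P}$ and $n_{\rm U}$ are at least a large multiple of $B^2/\varepsilon^2$. If $q=p$ is trusted, no negative labels are needed. Otherwise, the number needed for a small width $\varepsilon$ has the following order.

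| Loss | Output | Without unlabeled data | With untrusted unlabeled data |
|---|---|---|---|
| Ramp | linear or arbitrary | $B^2/\varepsilon^2$ | $B^2/\varepsilon^2$ |
| Double hinge | linear | $B^2/\varepsilon^2$, up to a logarithm | $B^{4/3}/\varepsilon^2$, up to a logarithm |
| Squared | linear | $B^2/\varepsilon^2$ | $B^2/\varepsilon^{3/2}$ |
| Squared | arbitrary | $B^2/\varepsilon^2$ | $B/\varepsilon^{3/2}$ |

Intuitively, a better classifier under a convex loss must show up in a gradient. A gradient is a mean vector and can be tested cheaply. Under a non-convex loss, a better classifier can hide in the higher moments of one unknown direction.

## 5 Conclusions

We determined how far the guarantees of PNU classification extend to untrusted unlabeled data. The certified gain disappears for the non-convex losses, while a polynomial gain remains for the convex ones. The logarithmic gap in Theorem 3 remains open, as does the optimal width of nonlinear outputs under Lipschitz convex losses.

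## A Proofs of Theorems

Below, $c$ denotes a sufficiently small positive constant and $C$ a sufficiently large one.

### A.1 Tools for the Lower Bounds

It suffices to treat equal priors, provided that all comparators satisfy $\|w\|^2\le B^2-1$. To see this, let $\theta=\min(\theta_{\rm P},\theta_{\rm N})$. Give a balanced problem total mass $2\theta$, and put the remaining mass on a new basis vector with the majority label. Samples from the new problem can be simulated from the old ones. A weight $\pm1$ on the new coordinate has loss $\ell(1)=0$. Hence the new excess risk is at least $2\theta$ times the old excess risk over these comparators.

Our instances are indexed by a uniformly random element $v$ of a finite set. Call $g$ *good for $v$* if $R_v(g)\le R_v(g_w)+\varepsilon$ for all $\|w\|^2\le B^2-1$. Suppose that each allowed output is good for at most a fraction $e^{-J}$ of the indices. Suppose also that the law of the data under each $v$ has Kullback–Leibler divergence at most $I$ from one fixed law. Fano's inequality then gives

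$$\Pr[\hat g\text{ is good for }v]\le(I+\log2)/J. \tag{3}$$

We combine this with the second-moment method (Ingster and Suslina, 2003).

**Lemma 5.** *Fix $p_{\rm P}$, a law $p_0$, and $q=(p_{\rm P}+p_0)/2$. Let instance $v$ have $p_{\rm N}=(1+\delta_v)p_0$, and put $K(v,v')=\mathrm E_{p_0}[\delta_v\delta_{v'}]$. Assume, for independent $v,v'$ and $J$ as above, that*

$$\mathrm E\,e^{nK(v,v')}\le1.04,\qquad J\ge2+2n\max_vK(v,v).$$

*Then no learner that is valid on these instances has $\Pr[\hat\Delta\le\varepsilon]\ge0.9$ when $p_{\rm N}=p_0$.*

*Proof.* Only the negative sample depends on $v$. Its mixture law has $\chi^2$-divergence $\mathrm E(1+K)^n-1\le0.04$ from $p_0^n$, and hence total variation distance at most $0.1$. Under the mixture, such a learner would have $\hat\Delta\le\varepsilon$ with probability at least $0.8$. By validity, $\hat g$ would be good with probability at least $0.7$. This contradicts (3) with $I=n\max_vK(v,v)$. ∎

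### A.2 Proofs of Theorem 1 and Corollary 2

We hide a perturbation in one direction of a Gaussian, following Diakonikolas et al. (2017).

The function $\varphi(s)=\ell(-s)-\frac12$ is odd, bounded by $\frac12$, and not almost everywhere zero. For a standard normal $Z_1$, it follows that

$$\gamma=\min_{b\in\mathbb R}\mathrm E|\varphi(Z_1)-bZ_1|>0.$$

By $L^1$–$L^\infty$ duality, some $\psi$ with $|\psi|\le1$ satisfies $\mathrm E[\psi(Z_1)Z_1]=0$ and $\mathrm E[\psi(Z_1)\varphi(Z_1)]=-\gamma$. Passing to its odd part, we may take $\psi$ odd. Its coefficients $\psi_j$ in the orthonormal Hermite basis then vanish for $j\le2$.

Let $d=\lfloor\gamma B^2/16\rfloor$, $Z\sim N(0,I_d)$, and $x=Z/\max(\|Z\|,B/2)$. We let the learner see $Z$ and output a function of $Z$, which can only help it. Let $p_{\rm P}=p_0$ be this law. For $v\in\{\pm1\}^d$, set

$$\Psi_v=\psi(\langle v,Z\rangle/\sqrt d),\qquad\delta_v=\alpha\Psi_v,\qquad\alpha=c\min\{1,\sqrt{d/n}\}.$$

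With $r=\langle v,v'\rangle/d$, we have $K=\alpha^2\sum_{j\ge3}\psi_j^2r^j\le\alpha^2r^2$. Since $\sqrt d\,r$ is sub-Gaussian with variance proxy $1$,

$$\mathrm Ee^{nK}\le(1-2n\alpha^2/d)^{-1/2}\le1.04 .$$

The symmetry of the loss gives, for every $g$,

$$R_v(g)=\tfrac12+\tfrac\alpha2\,\mathrm E[\Psi_v\varphi(g)].$$

The comparator $w=Bv/(2\sqrt d)$ has $g_w=\langle v,Z\rangle/\sqrt d$ outside an event of probability at most $4d/B^2\le\gamma/4$. Hence $\mathrm E[\Psi_v\varphi(g_w)]\le-3\gamma/4$. With $\varepsilon=\alpha\gamma/8$, every $g$ that is good for $v$ therefore has $\mathrm E[\Psi_v\varphi(g)]\le-\gamma/2$.

Fix $g$, and let $A$ be the set of indices for which it is good. For $v,v'\in A$, the Cauchy–Schwarz inequality gives

$$4\gamma^2\le\mathrm E(\Psi_v+\Psi_{v'})^2=2\sum_j\psi_j^2\big(1-(-r)^j\big).$$

The right side tends to zero as $r\to-1$, independently of $d$. Thus $A$ and $-A$ are at Hamming distance at least $c_1d$, where $c_1>0$ depends only on $\ell$. The two sets have equal measure. The bounded differences inequality, applied to the distance from $A$, bounds this measure by $e^{-c_1^2d/2}$. Lemma 5 applies with $J=c_1^2d/2$, since $nK(v,v)\le c^2d$. This proves the lower bound.

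For the ramp loss, supervised empirical risk minimization with $\hat\Delta=CB/\sqrt n$ is valid by the usual Rademacher bound. The value $\hat\Delta=1$ is always valid. ∎

For Corollary 2, use the zero-one loss and equal priors, and choose $B$ to give the desired $d$. A verifier's $n$ examples can be simulated from $n$ examples of each class. Run it against the honest prover for the instance $p_{\rm N}=p_0$. Report $\hat\Delta=\varepsilon$ if it outputs a classifier, and $\hat\Delta=1$ otherwise. Soundness gives validity, and completeness gives $\Pr[\hat\Delta\le\varepsilon]\ge0.9$ at $p_0$. The argument above forces $\varepsilon\gtrsim\min\{1,\sqrt{d/n}\}$. ∎

### A.3 Proofs of the Lower Bounds in Theorems 3 and 4

We prove each term separately. In the first two constructions, $v\in\{\pm1\}^d$, and a good output will determine at least $3/4$ of the signs of $v$. Hoeffding's inequality then allows $J=d/8$.

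**The Terms $B/\sqrt m$ and $(B/n)^{2/3}$:** We use paired perturbations as in Paninski (2008). For $\sigma=\pm1$, $j\le d$, $\iota\in\{0,1\}$, and $\alpha\le1/20$, let

$$p_{\rm P}(\sigma e_j)=\frac{1+\iota\alpha\sigma v_j}{2d},\qquad p_{\rm N}(\sigma e_j)=\frac{1-\alpha\sigma v_j}{2d}.$$

Let $\phi$ be the fraction of $j$ with $v_jg(e_j)\le0$.

For the double hinge loss, take $d=\lfloor B^2-1\rfloor$. The comparator $w=v$ minimizes the conditional risk at every point, and each wrong sign costs at least $\alpha/(8d)$. With $\varepsilon=\alpha/32$, a good $g$ has $\phi\le1/4$.

For the squared loss, take $d=\lfloor(B^2-1)/\alpha^2\rfloor$. The regression function is

$$f_v(\sigma e_j)=\frac{(1+\iota)\alpha\sigma v_j}{2-(1-\iota)\alpha\sigma v_j}.$$

It has magnitude at least $\alpha/3$, and it is within $\alpha^2/2$ of $g_w$ for $w=(1+\iota)\alpha v/2$. Since $p(e_j)\ge1/(4d)$,

$$R_v(g)-R_v(g_w)\ge\phi\alpha^2/36-\alpha^4/4 .$$

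With $\varepsilon=\alpha^2/200$, a good $g$ again has $\phi\le1/4$.

First let $q=p$, so that a valid learner of width $\varepsilon$ is good with probability at least $0.8$. If $n_{\rm U}\ge n_{\rm P}$, choose $\iota=1$, which makes $p$ uniform. Otherwise choose $\iota=0$, which makes $p_{\rm P}$ uniform. In both cases, the divergence from three uniform samples is at most $2m\alpha^2$. Inequality (3) gives a contradiction when $m\alpha^2\le d/100$. This holds for $\alpha=c\min\{1,B/\sqrt m\}$ under the double hinge loss, and for $\alpha^2=c\min\{1,B/\sqrt m\}$ under the squared loss. Both terms $B/\sqrt m$ follow.

Next, for the squared loss, take $\iota=0$ and let $p_0$ be uniform. Then $K=\alpha^2\langle v,v'\rangle/d$ and $\mathrm Ee^{nK}\le\exp(n^2\alpha^4/(2d))$. For $\alpha=c\min\{1,(B/n)^{1/3}\}$, the quantity $n\alpha^2$ is at most a small multiple of $\sqrt d$. Lemma 5 gives the term $(B/n)^{2/3}$.

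**The Term $(B^2/n)^{2/3}$:** We place the perturbation on rare points where every accurate linear predictor has a large residual. Large residuals also separate linear from nonlinear least squares in Vaškevičius and Zhivotovskiy (2023).

Let $b=B/3$, $\pi=1/(4b^2)$, and $d=\lfloor\alpha^{-2}\rfloor$. All positives are at $e_0/b$. A negative is at $-e_0/b$ with probability $1-\pi$, and at $(e_0+\sigma e_j)/2$ with probability $\pi(1-\alpha\sigma v_j)/(2d)$. The law $p_0$ is the same without the perturbation.

Write $w=(bs,w')$ and $r=1+bs/2$. Expanding the squares gives

$$R_v(g_w)=\Big(1-\frac\pi2\Big)(1-s)^2+\frac\pi2(1-\alpha^2)r^2+\frac{\pi}{8d}\|w'-2\alpha rv\|^2 .$$

Take $\varepsilon=\alpha^2/512$. The comparator $be_0$ has risk at most $1/8$. A good $w$ therefore has $s\in[\frac12,\frac32]$, and so $r\in[b/4,5b/4]$. The vector $(bs,2\alpha rv)$ has squared norm at most $8.5b^2\le B^2-1$, so it is also a comparator. If a fraction $\phi$ of the coordinates have $v_jw'_j\le0$, comparison with it gives $\phi\alpha^2/128\le\varepsilon$. Hence $\phi\le1/4$.

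Here $K=\pi\alpha^2\langle v,v'\rangle/d$. For $\alpha=c\min\{1,(B^2/n)^{1/3}\}$, the dimension $d$ is large and $n\pi\alpha^2$ is at most a small multiple of $\sqrt d$. Lemma 5 applies as before.

**The Term $B^{2/3}/\sqrt n$:** We perturb $d$ out of $d^2$ points, the sparsity at which detection changes regime (Baraud, 2002). Let $d=\lfloor B^{2/3}/2\rfloor$, and for $i,j\le d$ put

$$x_{ji}=\frac12\Big(e_0+e_{ji}-\frac1d\sum_{i'}e_{ji'}\Big).$$

All positives are at $e_0/4$. The law $p_0$ puts mass $3/4$ on $-e_0/4$ and spreads the rest uniformly over the $x_{ji}$. For $v\in\{1,\dots,d\}^d$, let

$$\delta_v(x_{ji})=\alpha\big(1/d-\mathbf 1\{i=v_j\}\big),\qquad\alpha=c\min\{1,d/\sqrt n\},$$

with $\delta_v=0$ elsewhere. Then $nK=\lambda(\#\{j:v_j=v_j'\}-1)$, where $\lambda=n\alpha^2/(4d^2)\le c^2$. Hence $\mathrm Ee^{nK}\le\exp(e^\lambda-1-\lambda)\le1.04$ and $nK(v,v)\le c^2d$.

Fix $\|w\|\le B$ and put $s=w_0/4$. We can write $g_w(x_{ji})=2s+\xi_{ji}$, where $\sum_i\xi_{ji}=0$ and $\sum_{j,i}\xi_{ji}^2\le B^2/4$. Let $\ell_{ji}=\ell(-g_w(x_{ji}))$, with average $\bar\ell$. Since $\ell(-g)\ge g$, we have $\bar\ell\ge2s$. The risk under $p_0$ is thus $\frac78\ell(s)+\frac18\bar\ell\ge\frac14$, and consequently

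$$R_v(g_w)\ge\frac14-\frac{\alpha}{8d^2}\sum_j\ell_{jv_j}.$$

The comparator $4e_0+2d\sum_je_{jv_j}$ has squared norm $16+4d^3\le B^2-1$. Its loss at $x_{ji}$ is $1+d\,\mathbf 1\{i=v_j\}$, so its risk is $\frac14-\frac\alpha8(1-\frac1d)\le\frac14-\frac\alpha{16}$.

Take $\varepsilon=\alpha/32$, and suppose that $w$ is good for $v$. Then $\sum_j\ell_{jv_j}\ge d^2/4$. Also $\bar\ell\le4$, because $1+\delta_v\ge\frac12$ and $R_v(g_w)\le\frac14$. It follows that $2s\le4$ and $\ell_{ji}\le5+|\xi_{ji}|$, so

$$\sum_j\ell_{jv_j}^2\le50d+B^2/2\le5d^3.$$

Call a point *heavy* if $\ell_{ji}\ge d/8$. The heavy points selected by $v$ contribute at least $d^2/8$ to $\sum_j\ell_{jv_j}$. By Cauchy–Schwarz, there are at least $d/320$ of them.

On the other hand, $\bar\ell\le4$ allows at most $32d$ heavy points in total. The number selected by a random $v$ is a sum of independent Bernoulli variables with total mean at most $32$. It reaches $d/320$ with probability at most $e^{32(e-1)-d/320}\le e^{-d/400}$. Lemma 5 applies with $J=d/400$. ∎

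### A.4 Tools for the Upper Bounds

If the claimed rate exceeds a small constant, return $\hat g=0$ and $\hat\Delta=1$. Otherwise put $T=\lfloor m/10\rfloor\ge B^2$ and $k=\lfloor n/10\rfloor\asymp n$. We use disjoint batches of these sizes.

Labeled examples from the joint law are produced by drawing a label and taking an unused point of that class. If $n_{\rm U}<n$, we discard the unlabeled sample and produce $T$ unlabeled points in this way.

The first lemma is a stochastic form of the accuracy certificates of Nemirovski et al. (2010). Bars denote averages over $t=1,\dots,T$.

**Lemma 6.** *Let $\Omega\ni0$ be a compact convex subset of the ball of radius $2B$. Let $F\ge0$ be continuous and convex on $\Omega$, with $F(0)\le1$. Run projected stochastic gradient descent from $\omega_1=0$ with step size $\zeta=B/(256\sqrt T)$. Assume that, given the past, the stochastic gradient $G_t$ has mean $\nabla_t\in\partial F(\omega_t)$ and $\mathrm E\|G_t\|^2\le256(1+F(\omega_t))$. Define the nonnegative quantities*

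$$\mathrm{Gap}=\max_{\omega\in\Omega}\langle\bar\nabla,\bar\omega-\omega\rangle,\qquad
\mathcal D=F(\bar\omega)-\frac1T\sum_t\big[F(\omega_t)+\langle\nabla_t,\bar\omega-\omega_t\rangle\big].$$

*Then $\mathrm EF(\bar\omega)\lesssim1$, $\ \mathrm E\|\bar G-\bar\nabla\|^2\lesssim1/T$, and $\mathrm E[\mathrm{Gap}+\mathcal D]\lesssim B/\sqrt T$.*

*Proof.* The usual telescoping argument gives, for all $\omega\in\Omega$,

$$\frac1T\sum_t\langle G_t,\omega_t-\omega\rangle\le\frac{2B^2}{\zeta T}+\frac\zeta{2T}\sum_t\|G_t\|^2. \tag{4}$$

Let $f=\frac1T\sum_t\mathrm EF(\omega_t)$. Taking $\omega=0$ yields $f-1\le512+(1+f)/2$, so $f\lesssim1$. Jensen's inequality gives the first claim, and orthogonality of martingale increments gives the second.

Now maximize (4) over $\omega$ and take expectations. Replacing $\bar G$ by $\bar\nabla$ costs $O(B/\sqrt T)$, so

$$\mathrm E\Big[\mathrm{Gap}+\frac1T\sum_t\langle\nabla_t,\omega_t-\bar\omega\rangle\Big]\lesssim B/\sqrt T.$$

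The second term in the bracket is at least $\mathcal D$, again by Jensen's inequality. ∎

**Lemma 7.** *Let $z$ be a random vector with $\|z\|^2\le L$ and $S=\mathrm E[zz^\top]$. For a given vector $\nu$, put $\tau=\|\mathrm Ez-\nu\|$. From $L$, $\nu$, and $2k$ independent copies of $z$, one can compute $\hat\tau\ge0$ such that, with probability at least $0.99$,*

$$\tau^2\le\hat\tau^2\le C_0\big(\tau^2+\|S\|_F/k+L/k^2\big),$$

*where $C_0\ge1$ is an absolute constant.*

*Proof.* Let the two halves of the sample have means $\hat z,\hat z'$ and second-moment matrices $\hat S,\hat S'$. Put $s=\|S\|_F/k$, $r=L/k^2$, and

$$Q=\langle\hat z-\nu,\hat z'-\nu\rangle,\qquad W=\langle\hat S,\hat S'\rangle/k^2\ge0.$$

Two independent vectors with mean $a$ and covariance $V$ have an inner product of variance $2a^\top Va+\|V\|_F^2$. Hence $\mathrm EQ=\tau^2$ and $\operatorname{Var}Q\le2s\tau^2+s^2$. Similarly, $\mathrm EW=s^2$ and, for an independent copy $z'$,

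$$\operatorname{Var}W\le\frac{2\,\mathrm E(z^\top Sz)^2}{k^5}+\frac{\mathrm E\langle z,z'\rangle^4}{k^6}\le2rs^3+r^2s^2 .$$

The last step uses $\mathrm E[z^\top Sz]=\mathrm E\langle z,z'\rangle^2=\|S\|_F^2$.

Let $\hat s=\sqrt{2W}+Cr$. By Chebyshev's and Markov's inequalities, each of the following holds with probability at least $0.999$:

$$|Q-\tau^2|\le\tau^2/2+Cs,\qquad s\le\hat s,\qquad\hat s\lesssim s+r.$$

For the middle one, either $s\le Cr$, or $W\ge s^2/2$ with that probability. Take $\hat\tau^2=\max(0,2Q+2C\hat s)$. ∎

We also need scalar bounds. For a variable $\xi\in[0,L]$ with average $\hat\xi$ over $k$ samples, set

$$\mathrm{Up}(\xi)=2\hat\xi+100L/k,\qquad\mathrm{Lo}(\xi)=\hat\xi/2-50L/k.$$

Chebyshev's inequality gives $|\hat\xi-\mathrm E\xi|\le\mathrm E\xi/2+50L/k$ with probability at least $0.99$. On that event,

$$\tfrac14\mathrm E\xi-75L/k\le\mathrm{Lo}(\xi)\le\mathrm E\xi\le\mathrm{Up}(\xi)\le3\mathrm E\xi+200L/k. \tag{5}$$

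In the remaining proofs, $w^*$ minimizes $R(g_w)$ over $\|w\|\le B$, and

$$u=\bar w-w^*,\qquad\Gamma(\nu)=\max_{\|w\|\le B}\langle\nu,\bar w-w\rangle .$$

The function $\Gamma$ is computable, nonnegative, and $2B$-Lipschitz. The symbol $\nabla_t$ always denotes a subgradient of the true objective, even if $q\ne p$.

Each validity proof uses at most six events of probability at least $0.99$, and never uses $q=p$. Each width proof also assumes $q=p$, so that Lemma 6 applies. There, Markov's inequality turns our finitely many expectation bounds into bounds of the same order that hold together with probability at least $0.99$.

### A.5 Proof of the Upper Bound in Theorem 3

**Training:** Run Lemma 6 on $F(w)=R(g_w)$ over $\|w\|\le B$. With a fixed subgradient selection $\ell'$, let $\gamma_t(x,y)=\ell'(y\langle w_t,x\rangle)yx$, and use

$$G_t=\theta_{\rm P}\big[\gamma_t(x_t^{\rm P},+1)-\gamma_t(x_t^{\rm P},-1)\big]+\gamma_t(x_t^{\rm U},-1). \tag{6}$$

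We have $\|G_t\|\le3$, and (1) makes $G_t$ unbiased when $q=p$. Output $g_{\bar w}$.

Condition on this run. Let $z=\frac1T\sum_t\gamma_t(x,y)$, so that $\|z\|\le1$ and $\mu:=\mathrm Ez=\bar\nabla$. The affine function

$$\Lambda(w)=\frac1T\sum_t\big[\ell(yg_{w_t}(x))+\langle\gamma_t(x,y),w-w_t\rangle\big]$$

has gradient $z$ and lies below $\ell(yg_w(x))$. Put $D=\ell(yg_{\bar w}(x))-\Lambda(\bar w)\in[0,4B]$, so that $\mathrm ED=\mathcal D$. Pointwise,

$$\langle z,u\rangle\ge\ell(yg_{\bar w})-D-\ell(yg_{w^*}).$$

In particular, the negative part of $\langle z,u\rangle$ is at most $D+\ell(yg_{w^*})$. Writing $X=\langle\mu,u\rangle$ and using $R(g_{w^*})\le1$, we obtain

$$\Delta(g_{\bar w})\le\mathcal D+X,\qquad\mathrm E|\langle z,u\rangle|\le X+2\mathcal D+2. \tag{7}$$

**Validity:** Let $\kappa=B^{-4/3}$ and $\beta=C\sqrt{\log(2k)/(k\kappa)}$. Since the claimed rate is small, we may assume that $\beta\le1/400$ and that $k\kappa/\log 2k$ is large.

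From one labeled batch, form $H=\frac1k\sum_iz_iz_i^\top+\kappa I$. We use the following standard fact: if $\|z\|\le1$, $\kappa\le1$, and $k\kappa\ge C\log2k$, then with probability at least $0.99$,

$$\mathrm E[zz^\top]\preceq2H.$$

It is the intrinsic-dimension matrix Bernstein inequality (Tropp, 2015, Chapter 7) applied to the outer products of $(\mathrm E[zz^\top]+\kappa I)^{-1/2}z$.

On this event, each variable $\langle z,H^{-1}z_i\rangle$ has magnitude at most $1/\kappa$ and second moment at most $2/\kappa$. Let $\hat\mu$ be the mean of $z$ on a second batch. By Bernstein's inequality and a union bound, the convex set

$$\mathcal C=\big\{\nu:\ |\langle\nu-\hat\mu,H^{-1}z_i\rangle|\le\beta\ \text{ for all }i\le k\big\}$$

contains $\mu$ with probability at least $0.99$. Let $\nu$ be the Euclidean projection of $\bar G$ onto $\mathcal C$. Apply Lemma 7 to fresh copies of $H^{-1/2}z$ to bound $\tau=\|H^{-1/2}(\mu-\nu)\|$.

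The key identity is

$$u=\frac1k\sum_i\langle z_i,u\rangle H^{-1}z_i+\kappa H^{-1}u .$$

The vector $u$ does not depend on the $z_i$. Hence $\frac1k\sum_i|\langle z_i,u\rangle|\le100\,\mathrm E|\langle z,u\rangle|$ with probability at least $0.99$. Pairing the identity with $\mu-\nu$ and using (7) gives

$$X\le\Gamma(\nu)+200\beta(X+2\mathcal D+2)+2B\sqrt\kappa\,\tau .$$

Since $200\beta\le\frac12$, it follows that $X\le2\Gamma(\nu)+2\mathcal D+800\beta+4B\sqrt\kappa\,\tau$. A valid certificate is therefore

$$\hat\Delta=3\,\mathrm{Up}(D)+2\Gamma(\nu)+800\beta+4B\sqrt\kappa\,\hat\tau .$$

**Width:** Since $\mu\in\mathcal C$, we have $\|\nu-\mu\|\le\|\bar G-\mu\|\lesssim T^{-1/2}$. Lemma 6 and (5) then bound the first two terms by $O(B/\sqrt T+B/k)$.

The matrix $S$ in Lemma 7 has operator norm at most $2$ and trace at most $1/\kappa$, so $\|S\|_F^2\le2/\kappa$. Also $L=1/\kappa$ and $k\sqrt\kappa\ge1$. Hence

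$$\hat\tau^2\lesssim\frac1{T\kappa}+\frac1{k\sqrt\kappa},\qquad B\sqrt\kappa\,\hat\tau\lesssim\frac B{\sqrt T}+\frac{B^{2/3}}{\sqrt k}.$$

Finally, $B/k\lesssim\beta\asymp B^{2/3}\sqrt{\log(2k)/k}$. ∎

### A.6 Proofs of the Upper Bounds in Theorem 4

#### Linear Output

Let $\varepsilon=\max\{B/\sqrt T,(B^2/k)^{2/3}\}\le1$ and $\kappa=\varepsilon/B^2$. Note that $k\kappa\ge1$.

**Training:** Use (6), which now reads $G_t=2(1+g_{w_t}(x_t^{\rm U}))x_t^{\rm U}-4\theta_{\rm P}x_t^{\rm P}$. If $q=p$, its conditional second moment is at most $16R(g_{w_t})+96$, as Lemma 6 requires. Output $g_{\bar w}$. The gradient of the risk is affine, so $\mu:=\bar\nabla=2\mathrm E[rx]$, where $r=g_{\bar w}(x)-y$ satisfies $|r|\le2B$.

**Validity:** Let $\Sigma=\mathrm E[xx^\top]$, let $\hat\Sigma$ be its estimate from $k$ fresh labeled examples, and put $H=\hat\Sigma+\kappa I$. Apply Lemma 7 to further copies of $2rH^{-1/2}x$ to bound $\tau=\|H^{-1/2}(\mu-\bar G)\|$.

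By Markov's inequality, $u^\top\hat\Sigma u\le100\,u^\top\Sigma u$ with probability at least $0.99$. Then

$$\begin{aligned}
\Delta(g_{\bar w})&=\langle\mu,u\rangle-u^\top\Sigma u\\
&\le\Gamma(\bar G)+25\tau^2+\tfrac1{100}u^\top Hu-u^\top\Sigma u\\
&\le\Gamma(\bar G)+25\tau^2+\varepsilon .
\end{aligned}$$

Thus $\hat\Delta=\Gamma(\bar G)+25\hat\tau^2+\varepsilon$ is valid.

**Width:** Lemma 6 gives $\Gamma(\bar G)\lesssim\varepsilon$ and $\tau^2\lesssim1/(T\kappa)\le\varepsilon$. With $L=16B^2/\kappa$, we have $L/k^2\lesssim\varepsilon^2$.

It remains to bound $S=4H^{-1/2}VH^{-1/2}$, where $V=\mathrm E[r^2xx^\top]$. Let $\hat V$ be the estimate of $V$ from the batch that defines $H$. Since $\hat V\preceq4B^2H$,

$$\|S\|_F^2\lesssim\frac{B^2\operatorname{tr}\hat V}{\kappa}+\frac{\|V-\hat V\|_F^2}{\kappa^2}.$$

We have $\mathrm E\operatorname{tr}\hat V=\mathrm ER(g_{\bar w})\lesssim1$ and $\mathrm E\|V-\hat V\|_F^2\le\mathrm Er^4/k\lesssim B^2/k$. Therefore $\|S\|_F/k\lesssim B/(k\sqrt\kappa)\le\varepsilon$, and $\hat\Delta\lesssim\varepsilon$. ∎

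#### Nonlinear Output

Let $C_1=4C_0/\theta_{\rm P}$, $\varepsilon=\max\{B/\sqrt T,(C_1B/k)^{2/3}\}\le1$, and $\kappa=\varepsilon/B^2$.

**Training:** Let $\hat{\mathrm E}$ denote the average over a batch of $T$ positives, and define

$$\hat\Sigma=\hat{\mathrm E}[xx^\top],\quad H=\hat\Sigma+\kappa I,\quad\tilde x=\sqrt\kappa H^{-1/2}x,\quad h_M(x)=\tilde x^\top M\tilde x .$$

Then $\|\tilde x\|\le1$. Let $\Omega$ consist of the pairs $(w,M)$ with $\|w\|\le B$, $M\succeq0$, and $\|M\|_F\le B\sqrt\varepsilon$. For $h\ge0$, put

$$\rho(s,h)=\max_{0\le a\le2}\{2as-(1+h)a^2\}.$$

This function is jointly convex. Its maximizer is $a=[s/(1+h)]_0^2$, its gradient is $(2a,-a^2)$, and $a^2\le\rho(s,h)\le s^2$. Define

$$P(w)=\theta_{\rm P}\hat{\mathrm E}(1-g_w)^2,\qquad F(w,M)=P(w)+\theta_{\rm N}\mathrm E_{\rm N}\,\rho(1+g_w,h_M).$$

Run Lemma 6 on $F$. Compute $\nabla P$ exactly, and estimate the gradient of the second term by (1), using one fresh positive and one unlabeled point. Then $\|G_t\|^2\le8F(\omega_t)+256$ and $F(0)=1$. Output the predictor (2) with $w=\bar w$ and $h=\bar h:=h_{\bar M}$.

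**Validity:** Each of the following holds with probability at least $0.99$ over the first batch.

1. $\|\hat\Sigma-\mathrm E_{\rm P}[xx^\top]\|_F\le10/\sqrt T$, by Markov's inequality.
2. $\sup_{\|w\|\le B}(\mathrm E_{\rm P}-\hat{\mathrm E})(2-[1+g_w]_0^2)^2\le CB/\sqrt T$, by the Rademacher bound for a $4$-Lipschitz loss.
3. $P(w^*)\le\theta_{\rm P}\mathrm E_{\rm P}(1-g_{w^*})^2+20B/\sqrt T$, by Chebyshev's inequality. Indeed, the summands lie in $[0,4B^2]$ and have mean at most $1$.

The matrix $\hat{\mathrm E}[\tilde x\tilde x^\top]$ has operator norm at most $\kappa$ and trace at most $1$. The first event thus gives

$$\mathrm E_{\rm P}\bar h\le B\sqrt\varepsilon\,(\sqrt\kappa+10/\sqrt T)\le11\varepsilon.$$

Pointwise, we have

$$(1-\hat g)^2\le(2-[1+g_{\bar w}]_0^2)^2+8\bar h,\qquad(1+\hat g)^2\le\rho(1+g_{\bar w},\bar h).$$

Clipping cannot increase the loss on a positive point. The second event therefore gives $R(\hat g)\le F(\bar w,\bar M)+O(\varepsilon)$. The third gives $F(w^*,0)\le R(g_{w^*})+20\varepsilon$. Hence, for an absolute constant $C_2$,

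$$\Delta(\hat g)\le F(\bar w,\bar M)-F(w^*,0)+C_2\varepsilon. \tag{8}$$

Let $a_t(x)$ be the maximizer in $\rho$ at the $t$-th iterate. Let $\bar a$ and $\bar b$ be the averages of $a_t$ and $a_t^2$. For all $s$ and $h\ge0$, we have $\rho(s,h)\ge2\bar as-(1+h)\bar b$, and the right side is the average of the tangent planes at the iterates. Put

$$D=\rho(1+g_{\bar w},\bar h)-2\bar a(1+g_{\bar w})+(1+\bar h)\bar b .$$

Then $0\le D\le24B$, $0\le\bar b\bar h\le4B$, and $\theta_{\rm N}\mathrm E_{\rm N}D\le\mathcal D$. The $w$-component of $\bar\nabla$ is $\mu=\nabla P(\bar w)+2\theta_{\rm N}\mathrm E_{\rm N}[\bar ax]$. Expanding the quadratic $P$ and using the averaged tangent plane at $(w^*,0)$ gives

$$F(\bar w,\bar M)-F(w^*,0)\le\theta_{\rm N}\mathrm E_{\rm N}[D-\bar b\bar h]+\langle\mu,u\rangle-\theta_{\rm P}u^\top\hat\Sigma u. \tag{9}$$

Let $\bar G_w$ be the $w$-component of $\bar G$, and let $\tau=\|H^{-1/2}(\mu-\bar G_w)\|$. The last two terms of (9) are at most

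$$\Gamma(\bar G_w)+\tau\sqrt{u^\top Hu}-\theta_{\rm P}u^\top\hat\Sigma u\le\Gamma(\bar G_w)+\frac{\tau^2}{4\theta_{\rm P}}+4\varepsilon .$$

Since $\nabla P(\bar w)$ is known, Lemma 7 bounds $\tau$ from copies of $z=2\theta_{\rm N}\bar a(x)H^{-1/2}x$ with $x\sim p_{\rm N}$. We also compute $\mathrm{Up}$ and $\mathrm{Lo}$ on fresh negatives. By (8) and (9), a valid certificate is

$$\hat\Delta=(C_2+4)\varepsilon+\Gamma(\bar G_w)+\theta_{\rm N}\mathrm{Up}(D)-\theta_{\rm N}\mathrm{Lo}(\bar b\bar h)+\frac{\hat\tau^2}{4\theta_{\rm P}} .$$

**Width:** We have $B/k\le\varepsilon$ and $\tau^2\lesssim1/(T\kappa)\le\varepsilon$. With $L=16/\kappa$, also $L/k^2\lesssim\varepsilon^2$. Lemmas 6 and 7, together with (5), give

$$\hat\Delta\le O(\varepsilon)-\frac{\theta_{\rm N}}4\mathrm E_{\rm N}[\bar b\bar h]+\frac{C_0\|S\|_F}{4\theta_{\rm P}k}.$$

Let $V=\mathrm E_{\rm N}[\bar b\,\tilde x\tilde x^\top]$. Since $\bar a^2\le\bar b$, we have $S\preceq4\theta_{\rm N}V/\kappa$. Our choice of $\varepsilon$ ensures that $1/(k\kappa)\le B\sqrt\varepsilon/C_1$. Therefore

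$$\hat\Delta\le O(\varepsilon)+\frac{\theta_{\rm N}}4\Big(B\sqrt\varepsilon\,\|V\|_F-\mathrm E_{\rm N}[\bar b\bar h]\Big).$$

Finally, the $M$-component of $\bar\nabla$ is $-\theta_{\rm N}V$, and $V\succeq0$. Maximizing separately over $w$ and $M$ shows that

$$\mathrm{Gap}=\Gamma(\mu)+\theta_{\rm N}\Big(B\sqrt\varepsilon\,\|V\|_F-\mathrm E_{\rm N}[\bar b\bar h]\Big).$$

Since $\Gamma(\mu)\ge0$, we conclude that $\hat\Delta\le O(\varepsilon)+\mathrm{Gap}/4\lesssim\varepsilon$. ∎
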